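# Shared Noise and the Curse of Codimension in Conditional Föllmer Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional Föllmer flow of Chang et al. (2024) is trained by pairing each of $n$ observations with the same $m$ draws of time and Gaussian noise. We determine the worst-case error of this procedure, up to logarithms, for a fixed stopping time and large Lipschitz-constrained networks. Let $d_x$ and $d_y$ be the dimensions of the response and the condition, with $d_x+d_y\ge3$, and let $d_c$ bound the codimension of the conditional distributions. For $m=n$, every empirical risk minimizer has worst-case squared error
$$n^{-1/\max\{d_y,\ d_c+1,\ (d_x+d_y+1)/2\}},$$
both for the velocity field and for the Wasserstein-2 distance along the flow. For bounded densities and $d_y\le d_x+1$, this improves the known exponent $2/(d_x+d_y+5)$ to $2/(d_x+d_y+1)$. Contrary to the usual benefit of low-dimensional structure, the rate deteriorates as the intrinsic dimension of the data decreases. This effect disappears when the noise is drawn independently for each pair. For the original size-limited networks, we show that the known rate fails once $m$ is polynomially smaller than $n^{(d_x+1)/(d_x+d_y+5)}$.

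*Keywords:* conditional distribution learning, empirical risk minimization, intrinsic dimension, lower bound, ODE flow.

## 1 Introduction

Many systems that turn a prompt into an image or a video do so by solving an ordinary differential equation (ODE) started from Gaussian noise. The velocity field of the ODE is fitted by least squares on noisy copies of the training data (Lipman et al., 2023; Albergo and Vanden-Eijnden, 2023). Such a fit involves two samples: the observations, and the simulated noise that corrupts them. A basic statistical question is how these two samples together determine the accuracy of the sampler.

Chang et al. (2024) give an end-to-end analysis of one such method, the conditional Föllmer flow. Their loss combines each of $n$ observations with each of $m$ shared noise draws, and their networks are restricted both in size and in Lipschitz constants. With $m=n$, their Proposition 2 bounds the squared velocity error by $n^{-2/(d_x+d_y+5)}$, up to logarithms, at a fixed stopping time. The proof controls the sampling fluctuations through the network size. It leaves open what the $n^2$ terms of the loss achieve, whether fewer noise draws suffice, and whether the size restriction is needed.

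Related work mostly uses noise that is independent across observations. Gao et al. (2024) use one draw per observation. Huang et al. (2026) allow any number of draws, and obtain the rate $n^{-2/(d_x+d_y+3)}$ for Lipschitz velocity fields. George et al. (2025) study the number of draws in a random features model. Another line of work shows that suitable diffusion and flow models learn faster when the data have low intrinsic dimension (Chen et al., 2023; Oko et al., 2023; Chakraborty et al., 2026).

The closest lower bounds come from regression with independent observations. Birgé and Massart (1993) show that least squares can be suboptimal over large classes. Kur et al. (2024) prove this for convex regression, and the preprint arXiv:2612.35456 determines the worst-case risk for Lipschitz regression. From this literature we borrow the idea of placing the truth near the boundary of the class, where it leaves little room to fit noise. The term $n^{-1/d_y}$ in our rate is the counterpart of those results. To our knowledge, the terms involving $m$ and their transfer to the generated distributions are new.

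In this paper, we obtain three main results.

Firstly, we prove an oracle inequality whose stochastic term does not depend on the network size. For bounded conditional densities, $d_y\le d_x+1$ and $m=n$, it gives the rate $n^{-2/(d_x+d_y+1)}$.

Secondly, we prove a matching lower bound for every minimizer over a sufficiently large network class. The sharp rate contains the term $m^{-1/(d_c+1)}$, which grows with the codimension $d_c$ of the data. We also find the sharp rate under independent noise, and there this term is absent.

Thirdly, we show that the size-limited estimator of Chang et al. (2024) cannot keep its rate with a small shared noise sample. When $d_x$ is much larger than $d_y$, the exponent in their choice $m=n$ is nearly the smallest possible.

Section 2 introduces the flow and the model, and Section 3 describes the estimators. Section 4 states the results, and Section 5 discusses their scope. The proofs are in the supplementary material.

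## 2 Preliminaries

### 2.1 Notation

Vectors are bold, and $x_1$ denotes the first coordinate of $\mathbf x$. We write $|A|$ for the volume of a set and $W_2$ for the Wasserstein-2 distance. Put $D=d_x+d_y+1$ and $\sigma_t=\sqrt{1-t^2}$. The stopping time $T\in(0,1)$ is fixed, and $m=\lceil n^\mu\rceil$ for a fixed $\mu>0$.

Positive constants $c,C$ may depend on all fixed parameters, but not on $n$ or the target distribution. The notation $\widetilde{\mathcal O}(\cdot)$ hides such constants and powers of $\log n$. All statements are for sufficiently large $n$.

### 2.2 Conditional Föllmer Flow

A target consists of the law $P_Y$ of $\mathbf Y$ and the conditional laws of $\mathbf X$ given $\mathbf Y=\mathbf y$. Let $\mathbf W\sim\mathcal N(\mathbf 0,\mathbf I_{d_x})$ be independent of $(\mathbf X,\mathbf Y)$. Write $\mathbf W_t=t\mathbf X+\sigma_t\mathbf W$, with conditional density $f_t(\mathbf x|\mathbf y)$. The conditional Föllmer velocity field is
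$$\mathbf v_{\rm F}(\mathbf x,\mathbf y,t)=\sigma_t^{-2}\{\mathbb E(\mathbf X\mid \mathbf W_t=\mathbf x,\mathbf Y=\mathbf y)-t\mathbf x\}.$$
Its ODE carries $\mathcal N(\mathbf 0,\mathbf I_{d_x})$ to $f_t(\cdot|\mathbf y)$ at time $t$ (Chang et al., 2024, Theorem 1).

Fix $\gamma_2\ge1$, $\Lambda\ge2/\sigma_T$ and $d_c\in\{0,\ldots,d_x\}$, and put $k=d_x-d_c$.

**Assumption 1 (Bounded data).** $\mathbf X\in[0,1]^{d_x}$ and $\mathbf Y\in[0,1]^{d_y}$.

**Assumption 2 (Lipschitz dependence on the condition).** For all $\mathbf x$ and $t\le T$, each coordinate of $\mathbf v_{\rm F}$ is $\gamma_2$-Lipschitz in $\mathbf y\in[0,1]^{d_y}$.

**Assumption 3 (Codimension at most $d_c$).** For every $\mathbf y$ and every cube $A$ of side $h$, we have $\mathbb P(\mathbf X\in A\mid\mathbf Y=\mathbf y)\le\Lambda h^{k}$.

Denote the set of these targets by $\mathcal P_{d_c}$. The classes increase with $d_c$. The class $\mathcal P_0$ has bounded conditional densities. For $d_c=d_x$, Assumption 3 is empty, and we recover the model of Chang et al. (2024) on $[0,T]$, with $B=1$ and $\alpha=0$ in their notation.

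We allow singular conditional laws, such as the discrete responses and partially observed images in their experiments. The facts about $\mathbf v_{\rm F}$ that we quote do not require a density for $\mathbf X$.

## 3 Training Procedure

Let $(\mathbf X_i,\mathbf Y_i)$, $i\le n$, be i.i.d. observations. Independently, draw i.i.d. pairs $(t_j,\mathbf W_j)\sim\mathcal U(0,T)\otimes\mathcal N(\mathbf 0,\mathbf I_{d_x})$, $j\le m$. The loss of Chang et al. (2024) is
$$\widehat{\mathcal L}(\mathbf v)=\frac1{nm}\sum_{i=1}^n\sum_{j=1}^m\Big|\mathbf X_i-\frac{t_j}{\sigma_{t_j}}\mathbf W_j-\mathbf v(t_j\mathbf X_i+\sigma_{t_j}\mathbf W_j,\mathbf Y_i,t_j)\Big|_2^2.\tag{1}$$
At time $t_j$, the label attached to an input $\mathbf x$ equals $\mathbf x/t_j-\mathbf W_j/(t_j\sigma_{t_j})$, whichever observation produced it. A network can therefore fit $n$ labels at once by memorizing one noise vector.

**Definition 1.** Let $\mathcal V$ be the set of fields $\mathbf v:\mathbb R^{d_x}\times[0,1]^{d_y}\times[0,T]\to\mathbb R^{d_x}$ with $|\mathbf v|_2\le K$ whose coordinates are $\gamma_1$-, $\gamma_2$- and $\gamma_3$-Lipschitz in $\mathbf x$, $\mathbf y$ and $t$, respectively. Here $\gamma_1\ge d_x(1-T)^{-2}$ is fixed, and $K,\gamma_3$ are fixed, sufficiently large multiples of $\sqrt{\log n}$.

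These constraints have the same form and orders as in Chang et al. (2024). Put
$$R=1+\sqrt{2(\mu+3)\log n},\qquad\Omega=[-R,R]^{d_x}\times[0,1]^{d_y}\times[0,T].$$
Let $E_0$ be the event that all inputs in (1) lie in $\Omega$. A Gaussian tail bound gives $\mathbb P(E_0^{\rm c})\le Cn^{-2}$.

By Proposition P1 of Chang et al. (2024) and its proof, $\mathbf v_{\rm F}$ and $\partial_t\mathbf v_{\rm F}$ are bounded by $CR$ on $\Omega$, and
$$\nabla_{\mathbf x}\mathbf v_{\rm F}=-t\sigma_t^{-2}\mathbf I_{d_x}+t\sigma_t^{-4}\operatorname{Cov}(\mathbf X\mid\mathbf W_t=\mathbf x,\mathbf Y=\mathbf y).$$
This matrix has operator norm at most $Td_x(1-T)^{-2}\le\gamma_1-1$. Let $\bar{\mathbf v}_{\rm F}$ be $\mathbf v_{\rm F}$ with its argument $\mathbf x$ clipped to $[-R,R]^{d_x}$. Then
$$\bar{\mathbf v}_{\rm F}\text{ satisfies the constraints of }\mathcal V\text{ with }(K-1,\gamma_1-1,\gamma_2,\gamma_3-1).\tag{2}$$

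**Definition 2.** An *overparameterized minimizer* is a measurable estimator $\hat{\mathbf v}\in\mathcal V$ such that $\widehat{\mathcal L}(\hat{\mathbf v})\le\inf_{\mathcal V}\widehat{\mathcal L}+1/n$ on $E_0$.

**Proposition 1.** *There is a constant $C$ with the following property. Consider the ReLU networks in $\mathcal V$, with a depth limit of at least $C$ and limits of at least $n^C$ on width, size and weights. Every minimizer of (1) over this class is an overparameterized minimizer.*

For $\mathbf v\in\mathcal V$, let $p^{\mathbf v}_t(\cdot;\mathbf y)$ be the density at time $t$ of the ODE with velocity $\mathbf v(\cdot,\mathbf y,\cdot)$ and standard Gaussian initial value. We study the velocity error and the sampling error
$$\mathcal E(\mathbf v)=\frac1T\int_0^T\mathbb E|(\mathbf v-\mathbf v_{\rm F})(\mathbf W_t,\mathbf Y,t)|_2^2\,{\rm d}t,\qquad
\mathcal W(\mathbf v)=\sup_{t\le T}\int W_2^2\big(p_t^{\mathbf v}(\cdot;\mathbf y),f_t(\cdot|\mathbf y)\big)P_Y({\rm d}\mathbf y).$$
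The Grönwall argument in Section G of Chang et al. (2024) applies at every $t\le T$ and gives
$$\mathcal W(\mathbf v)\le e^{1+2\sqrt{d_x}\gamma_1}\,\mathcal E(\mathbf v).\tag{3}$$

## 4 Theoretical Analysis

The inputs in (1) form clusters in three ways. A Lipschitz field can move separately on clusters at distance $h$, and can thereby lower the loss by an amount of order $h$.

- (Memorizing observations) The inputs from one observation lie on a sheet of codimension $d_y$. These $n$ sheets have spacing $n^{-1/d_y}$.
- (Memorizing noise) The inputs from one noise draw lie on a copy of the support of the data, of codimension $d_c+1$. These $m$ sheets have spacing $m^{-1/(d_c+1)}$.
- (Memorizing pairs) The $nm$ individual inputs have spacing $(nm)^{-1/D}$.

Together with the one-dimensional regression rate $n^{-2/3}$, this suggests the rate
$$r=n^{-\vartheta},\qquad\vartheta=\min\Big\{\frac23,\ \frac1{d_y},\ \frac{\mu}{d_c+1},\ \frac{1+\mu}{D}\Big\}.\tag{4}$$

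**Theorem 1.** *Suppose that $\mu\ge1$ or $d_c\ge d_x/2$. Let $\mathcal F\subset\mathcal V$ be a deterministic class, and let $\hat{\mathbf v}$ minimize (1) over $\mathcal F$. Uniformly over $\mathcal P_{d_c}$,*
$$\mathbb E\,\mathcal E(\hat{\mathbf v})\le8\inf_{\mathbf v\in\mathcal F}\mathcal E(\mathbf v)+\widetilde{\mathcal O}(r).$$

Proposition P2 of Chang et al. (2024) provides Lipschitz networks of size $\widetilde{\mathcal O}(\varepsilon^{-D})$ with $\mathcal E\le(d_x+1)\varepsilon^2$. Hence their estimator attains the rate $r$ when $\varepsilon=\sqrt r$. Our main result shows that this rate is exact for large networks.

**Theorem 2.** *Suppose that $\mu\ge1$ or $d_c\ge d_x/2$. If $d_c=1$, suppose also that $\mu\ge1$ and $D\ge4$. Every overparameterized minimizer satisfies*
$$\frac{r}{\log^Cn}\le\sup_{\mathcal P_{d_c}}\mathbb E\,\mathcal W(\hat{\mathbf v})\le r\log^Cn,\qquad
\frac{r}{\log^Cn}\le\sup_{\mathcal P_{d_c}}\mathbb E\,\mathcal E(\hat{\mathbf v})\le r\log^Cn.$$

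In the example behind the lower bound, one coordinate of $\mathbf X$ depends on $\mathbf Y$ through a small zigzag. When $d_c\ge2$, another coordinate is a multiple of $Y_1$, much as an inpainted image contains its observed part. This tilts the noise sheets, so that memorizing them requires a slope in $y_1$. The minimizer gives up part of the true dependence on the condition to make that slope available.

The next result confirms that the dependence on $d_c$ comes from sharing the noise.

**Theorem 3.** *Replace $(t_j,\mathbf W_j)$ in (1) by draws $(t_{ij},\mathbf W_{ij})$ that are independent over all pairs. Then, for all $\mu>0$ and all $d_c$, the conclusions of Theorems 1 and 2 hold with the term $\mu/(d_c+1)$ deleted from (4).*

**Remark 1.** Let $m=n$ and $D\ge4$. Then $1/\vartheta=\max\{d_y,d_c+1,D/2\}$. So the size restriction can be removed without losing the rate $n^{-2/(d_x+d_y+5)}$ if and only if
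$$\max\{d_y,d_c+1\}\le(d_x+d_y+5)/2.$$
Table 1 gives an example.

*Table 1. Exponents of $1/n$ for $d_x=10$, $d_y=1$ and $m=n$.*

| Intrinsic dimension $k$ | 10 | 5 | 3 | 1 | 0 |
|---|---|---|---|---|---|
| Chang et al. (2024), size-limited, upper bound | 1/8 | 1/8 | 1/8 | 1/8 | 1/8 |
| Large networks, shared noise, exact | 1/6 | 1/6 | 1/8 | 1/10 | 1/11 |
| Large networks, independent noise, exact | 1/6 | 1/6 | 1/6 | 1/6 | 1/6 |

**Remark 2.** If $d_x\ge\max\{d_y,2\}$, the overparameterized minimizer with $m=n$ is not minimax optimal, because a larger $m$ gives a polynomially faster rate from the same data. For $d_y\le2$, Theorem 1 and Section C.2 show that the minimax rate is $n^{-2/(d_y+2)}$ up to logarithms. Within the range of Theorem 2, it is attained exactly when $\mu\ge\max\{2d_c+2,\,2d_x+d_y\}/(d_y+2)$.

Finally, we return to the size-limited networks. Let $\mathrm{FNN}$ be the class in Proposition 2 of Chang et al. (2024), with $\varepsilon\asymp n^{-1/(D+4)}$, $B=C_y=\beta=1$ and $\alpha=0$. We multiply its eight parameters by a sufficiently large constant, which does not affect that proposition.

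**Theorem 4.** *Let $d_x\ge2$ and $\mu<(d_x+1)/(d_x+d_y+5)$. There is a target in $\mathcal P_{d_x}$, not depending on $n$, for which every minimizer of (1) over $\mathrm{FNN}$ satisfies*
$$\mathbb E\,\mathcal E(\hat{\mathbf v})\ge m^{-2/(d_x+1)}\log^{-C}n.$$
*This is polynomially larger than $n^{-2/(d_x+d_y+5)}$.*

For the dimensions of class-conditional MNIST, $d_x=784$ and $d_y=10$, the threshold for $\mu$ is $785/799$.

## 5 Discussion

We have found the exact worst-case rate of the conditional Föllmer flow with large Lipschitz networks. Pairing all observations with all noise draws improves the known guarantee for full-dimensional data. For low-dimensional data it is polynomially worse than drawing fresh noise for the same number of terms.

The results have four limitations.

- The stopping time is fixed, and we compare the sampler with $f_t$. The early stopping bias is not included.
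- The lower bounds concern the stated estimators. A method that uses the smoothness of $\mathbf v_{\rm F}$ in $(\mathbf x,t)$ may do better.
- The lower bound on $\mathcal W$ is proved at some time in $[T-1/\log n,T]$, which need not be $T$ itself.
- The targets in Theorem 2 nearly exhaust the constraint $\gamma_2$. We do not determine the rate when the class has a fixed margin over the model. Theorem 4 does not have this restriction.

The range $m<n$ with $d_c<d_x/2$ also remains open. Near $t=0$ every noise sheet shrinks in the $\mathbf x$-directions, and this may add a further term to the rate.

---

# SUPPLEMENTARY MATERIAL

Let $t\sim\mathcal U(0,T)$ be independent of $(\mathbf X,\mathbf Y,\mathbf W)$. Let $\nu$ be the law of $\mathbf Z=(\mathbf W_t,\mathbf Y,t)$, and put $\boldsymbol\xi=\sigma_t^{-2}\{\mathbf X-\mathbb E(\mathbf X|\mathbf Z)\}$. This residual is bounded, has conditional mean zero, and equals the label minus $\mathbf v_{\rm F}(\mathbf Z)$.

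Write $\widehat{\mathbb E}$ for the average over the $nm$ pairs, $\hat\nu$ for the empirical law of $\mathbf Z$, and $\mathbf S_A=\widehat{\mathbb E}\{\boldsymbol\xi\,\mathbb I(\mathbf Z\in A)\}$. For $\mathbf u=\mathbf v-\mathbf v_{\rm F}$,
$$\widehat{\mathcal L}(\mathbf v)-\widehat{\mathcal L}(\mathbf v_{\rm F})=\widehat{\mathbb E}|\mathbf u|_2^2-2\widehat{\mathbb E}(\boldsymbol\xi^{\rm T}\mathbf u).\tag{S.1}$$
Choose $\Gamma=C\sqrt{\log n}$ so that, for all $\mathbf v\in\mathcal V$, the function $\mathbf u$ is bounded by $\Gamma$ and $\Gamma$-Lipschitz on $\Omega$. A number is called dyadic if it is an integer power of two.

Two terms of $\widehat{\mathbb E}G$ are independent unless they share an index. Hence, as for U-statistics (Hoeffding, 1948),
$$\operatorname{Var}(\widehat{\mathbb E}G)\le\frac{\mathbb E\{\mathbb E(G|\mathbf X,\mathbf Y)^2\}}n+\frac{\mathbb E\{\mathbb E(G|t,\mathbf W)^2\}}m+\frac{\mathbb EG^2}{nm}.$$
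Let $p_1(A)=\sup\mathbb P(\mathbf Z\in A|\mathbf X,\mathbf Y)$ and $p_2(A)=\sup\mathbb P(\mathbf Z\in A|t,\mathbf W)$. If $|G|\le\mathbb I(\mathbf Z\in A)$, it follows that
$$\operatorname{Var}(\widehat{\mathbb E}G)\le\nu(A)\Big\{\frac{p_1(A)}n+\frac{p_2(A)}m+\frac1{nm}\Big\}.\tag{S.2}$$
For a box $A=A_x\times A_y\times A_t$ whose sides in $\mathbf x$ and $t$ are at most $h$, the bounded Gaussian density and Assumption 3 give
$$p_1(A)\le Ch^{d_x+1},\qquad p_2(A)\le CP_Y(A_y)\min\{1,h/\inf A_t\}^k.\tag{S.3}$$

If $\mu\ge1$ or $d_c\ge d_x/2$, then (4) implies
$$nr^{\max\{d_y,3/2\}}\ge1,\quad nmr^D\ge1,\quad mr^{d_c+1}\ge1,\quad mr^{(d_x+2)/2}\ge1,\quad mr^{(d_c+3)/2}\ge1.\tag{S.4}$$
The fourth inequality follows from $\vartheta\le2\mu/D$ when $\mu\ge1$, and from the third when $d_c\ge d_x/2$. The fifth follows from the third when $d_c\ge1$, and from the fourth when $d_c=0$.

## A Proof of Proposition 1

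Extend $\mathbf v\in\mathcal V$ to $\mathbb R^D$ by clipping $(\mathbf y,t)$. Mollify it at scale $n^{-2}$ and multiply by $1-n^{-2}$. The result satisfies all constraints with margin $n^{-2}$, and its second derivatives are $\widetilde{\mathcal O}(n^2)$.

Interpolate this function linearly on the standard triangulation of a grid in $\Omega$ with mesh of order $n^{-5}$, and clip $\mathbf x$. The gradients on $\Omega$ change by $\widetilde{\mathcal O}(n^{-3})$, and the bound $K$ is preserved by convexity. So the interpolant belongs to $\mathcal V$.

The proof of Proposition P2 in Chang et al. (2024) represents such an interpolant exactly by a ReLU network of depth $\mathcal O(D)$, with width, size and weights polynomial in $n$. It is within $\widetilde{\mathcal O}(n^{-2})$ of $\mathbf v$ on $\Omega$. On $E_0$, the two losses therefore differ by less than $1/n$. $\square$

## B Proof of Theorem 1

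We need the following lemma, which is proved in Section F.1.

**Lemma 1.** *Under the conditions of Theorem 1, there is a random variable $\Delta\ge0$ with $\mathbb E\Delta=\widetilde{\mathcal O}(r)$ such that, almost surely, every $\mathbf v\in\mathcal V$ satisfies*
$$\mathcal E(\mathbf v)\le8\{\widehat{\mathcal L}(\mathbf v)-\widehat{\mathcal L}(\mathbf v_{\rm F})\}+\Delta.$$

For fixed $\mathbf v\in\mathcal F$, we have $\widehat{\mathcal L}(\hat{\mathbf v})\le\widehat{\mathcal L}(\mathbf v)$, and (S.1) has expectation $\mathcal E(\mathbf v)$. Apply Lemma 1 to $\hat{\mathbf v}$ and take expectations. $\square$

## C Proof of Theorem 2

On $E_0$, we have $\widehat{\mathcal L}(\hat{\mathbf v})\le\widehat{\mathcal L}(\bar{\mathbf v}_{\rm F})+1/n=\widehat{\mathcal L}(\mathbf v_{\rm F})+1/n$. Off $E_0$, we have $\mathcal E(\hat{\mathbf v})\le C\log n$. Lemma 1 and (3) give both upper bounds.

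By (3), it remains to bound $\mathcal W$ from below. If $d_c=1$, the extra conditions give $\mu/2\ge(1+\mu)/D$, so $\vartheta$ has the same value as for $d_c=0$. Since $\mathcal P_0\subset\mathcal P_1$, we may assume $d_c=0$ or $d_c\ge2$. We proceed in five steps.

**Step 1.** We construct targets indexed by a function $s(\mathbf y)$.

**Step 2.** We treat the case in which $r$ is the classical regression rate.

**Step 3.** In the other case, we choose a zigzag $s$ and measure how much noise can be fitted in a small box.

**Step 4.** We show that an accurate sampler forces the velocity error to be almost constant in $y_1$ on that box.

**Step 5.** We show that a field with this property cannot minimize the loss.

### C.1 Step 1

Let $\pi$ be uniform on the interval $[0,\sigma_T]$ if $d_c=0$, and on the two points $\{0,\sigma_T\}$ if $d_c\ge2$. Let $\mathbf Y$ be uniform on $[0,1]^{d_y}$, and let $|s|\le1$. Given $\mathbf Y=\mathbf y$, the coordinates of $\mathbf X$ are independent, and
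$$X_1\sim\{1+s(\mathbf y)(z-\sigma_T/2)\}\,\pi({\rm d}z).$$
If $d_c\ge2$, put $X_2=\cdots=X_{d_c}=\sigma_T^2y_1$. All remaining coordinates are uniform on $[0,1]$. Assumptions 1 and 3 hold, and all coordinates of $\mathbf v_{\rm F}$ after the first are $1$-Lipschitz in $\mathbf y$.

Let $\bar z$ and $\Sigma$ be the mean and variance of the law proportional to $e^{bz-\lambda z^2/2}\pi({\rm d}z)$, where $b=tx_1/\sigma_t^2$ and $\lambda=t^2/\sigma_t^2$. Put $q(x_1,t)=\Sigma/\sigma_t^2=(1+\lambda)\Sigma$. Bayes' formula gives $v_{{\rm F},1}=g_{s(\mathbf y)}(x_1,t)$, where
$$g_s=\frac1{\sigma_t^2}\Big\{\bar z+\frac{s\Sigma}{1+s(\bar z-\sigma_T/2)}-tx_1\Big\},\qquad
\partial_sg_s=\frac{q}{\{1+s(\bar z-\sigma_T/2)\}^2}.\tag{S.5}$$

We claim that $q$ attains its maximum $q_*>0$ over $\mathbb R\times[0,T]$ at some point $(x_*,T)$. Fix $b$ and increase $\lambda$ by $e$, keeping $1+\lambda\le\sigma_T^{-2}$. The density of the tilted law, and hence its variance, is multiplied by at least $\exp(-e\sigma_T^2/2)$. Meanwhile $1+\lambda$ is multiplied by at least $\exp(e\sigma_T^2)$. So it suffices to consider $t=T$. There $q$ is continuous and positive, and tends to zero as $|x_1|\to\infty$. This proves the claim.

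By (S.5), Assumption 2 holds whenever
$$\operatorname{Lip}(s)\le\gamma_2(1-\|s\|_\infty/2)^2/q_*.\tag{S.6}$$

### C.2 Step 2

We always have $\vartheta\le2/(d_y+2)$. The following standard argument applies to any estimator and settles the case of equality.

Under $f_T(\cdot|\mathbf y)$, the first coordinate has mean $T\{\sigma_T/2+s(\mathbf y)\operatorname{Var}(\pi)\}$. The mean of the generated law thus gives an estimator $\hat s$ with $\int(\hat s-s)^2\le C\mathcal W$.

Divide $[0,1]^{d_y}$ into cubes $A$ of side $h\asymp n^{-1/(d_y+2)}$. Take $s=c\sum_A\pm\operatorname{dist}(\mathbf y,A^{\rm c})$ with $c$ small, so that (S.6) holds. Flipping one sign changes $s$ by order $h^{d_y+2}$ in squared $L^2$ distance. The Kullback–Leibler divergence between the two samples is at most $Cc^2nh^{d_y+2}\le1$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives $\sup\mathbb E\mathcal W\ge cn^{-2/(d_y+2)}$.

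### C.3 Step 3

From now on, $\vartheta<2/(d_y+2)$. Define
$$V(h)=\frac1{nh^{d_y}}+\frac1{mh^{d_c+1}}+\frac1{nmh^D}.$$
There is a constant $\delta>0$ such that
$$V(h)\le3(r/h)^D\ \ (h\le r),\qquad V(h)\le3(r/h)^2\ \ (r\le h\le\sqrt r),\qquad V(\sqrt r)\le3r^{1+\delta}.\tag{S.7}$$
The first two bounds follow from (S.4). In the last bound, the first term of $V$ is controlled by $\vartheta<2/(d_y+2)$. The third term is at most $r^{3/2}$, and so is the second when $d_c\ge2$. When $d_c=0$, we have $m\ge n$, and the second term is at most the first.

Choose a dyadic $\kappa\asymp(\log n)^{2(D+2)}$, and put $\theta=\kappa^{-3}$ and
$$Q=\big([x_*,x_*+\theta]\times[0,1]^{d_x-1}\big)\times[0,1]^{d_y}\times[T-\theta,T].$$
Then $|Q|=\theta^2$, and the density of $\nu$ on $Q$ lies between two positive constants. Write $\|U\|_Q^2=|Q|^{-1}\int_QU^2$. Let $Q'$ be the concentric box whose sides in $\mathbf x$ and $t$ are halved.

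The next two lemmas hold uniformly over $s$ satisfying (S.6). They are proved in Sections F.2 and F.3.

**Lemma 2.** *There are constants $c_0,p_0>0$ and a random $1$-Lipschitz function $\psi$, supported in $Q'$ and bounded by $r$, such that*
$$\mathbb P\{\widehat{\mathbb E}(\xi_1\psi)\ge c_0r|Q|\}\ge p_0.$$

**Lemma 3.** *Let $\mathcal H$ consist of the functions $U$ that vanish outside $Q$, are $2\Gamma$-Lipschitz on $Q$, and satisfy $\|\partial_{y_1}U\|_Q\le\Gamma\kappa^{-3/2}$ and $\|U\|_Q\le r^{1/2-\delta/4}$. Then*
$$\mathbb E\sup_{U\in\mathcal H}|\widehat{\mathbb E}(\xi_1U)|=o(r|Q|).$$

Let $\epsilon\in(0,1)$ be a constant to be chosen in Step 5, and take a dyadic $\ell\in(\epsilon\sqrt r/2,\epsilon\sqrt r]$. Define
$$s(\mathbf y)=\frac{\gamma_2(1-\theta)}{q_*}\operatorname{dist}(y_1,2\ell\mathbb Z),\qquad\omega=\operatorname{sign}(\partial_{y_1}s).$$
Since $\|s\|_\infty=o(\theta)$, condition (S.6) holds. By (S.5) and the smoothness of $q$,
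$$\omega\,\partial_{y_1}v_{{\rm F},1}\ge\gamma_2-C\theta\quad\text{a.e. for }(x_1,t)\in[x_*,x_*+\theta]\times[T-\theta,T].\tag{S.8}$$

Choose smooth cutoffs $0\le\chi(\mathbf x,t)\le\chi_1(x_1,t)\le1$ with gradients bounded by $C/\theta$. We require that $\chi_1$ is supported in the square in (S.8), that $\chi$ vanishes outside $Q$, and that $\chi=1$ on $Q'$.

Let $E$ be the intersection of $E_0$, the event in Lemma 2, and the following events, in which each $o(\cdot)$ is a suitable deterministic sequence:
$$\Delta\le r\log^Cn,\qquad\hat\nu(Q)\le2\nu(Q),$$
$$\sup_{U\in\mathcal H}|\widehat{\mathbb E}(\xi_1U)|\le o(r|Q|),\qquad|\widehat{\mathbb E}\{\xi_1\chi(g_0-v_{{\rm F},1})\}|\le o(r|Q|).$$
By Lemmas 1 and 3, (S.2) and Markov's inequality, each displayed event has probability tending to one. For the last event, note that the average is centered, with variance at most $Cr(1/n+1/m)\le Cr^{2+\delta}$. Hence $\mathbb P(E)\ge p_0/2$.

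On $E$, Lemma 1 gives
$$\mathcal E(\hat{\mathbf v})=\widetilde{\mathcal O}(r),\qquad\widehat{\mathcal L}(\mathbf v_{\rm F})-\widehat{\mathcal L}(\hat{\mathbf v})\le\widetilde{\mathcal O}(r).\tag{S.9}$$
Every point of $Q$ lies in a subcube of side $\rho=r^{1/(D+2)}$. Comparing with the average over that cube yields
$$\sup_Q|\hat{\mathbf v}-\mathbf v_{\rm F}|_2\le C\Gamma\rho+C\rho^{-D/2}\mathcal E(\hat{\mathbf v})^{1/2}=\widetilde{\mathcal O}(\rho).\tag{S.10}$$

We will show that $\mathcal W(\hat{\mathbf v})>\theta^{16}\ell^2$ on $E$. This proves the theorem, because $\theta^{16}\ell^2\ge r\log^{-C}n$.

### C.4 Step 4

Suppose that $E$ occurs and $\mathcal W(\hat{\mathbf v})\le\theta^{16}\ell^2$. Put $u=\hat v_1-v_{{\rm F},1}$. We claim that $\chi u\in\mathcal H$.

The function $\Phi(\mathbf x,t)=\int_{-\infty}^{x_1}\chi_1(z,t)\,{\rm d}z$ vanishes at $t=T-\theta$ and at $t=T$. Its derivative along either flow therefore integrates to zero. Subtracting the two resulting identities gives
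$$H(\mathbf y):=\iint\chi_1u\,f_t\,{\rm d}\mathbf x\,{\rm d}t=\int_{T-\theta}^T\!\int(\partial_t\Phi+\chi_1\hat v_1)(f_t-p_t^{\hat{\mathbf v}})\,{\rm d}\mathbf x\,{\rm d}t.$$
The function $\partial_t\Phi+\chi_1\hat v_1$ is $(C\Gamma/\theta)$-Lipschitz in $\mathbf x$. Hence
$$\int|H|\,{\rm d}\mathbf y\le C\Gamma\,\mathcal W(\hat{\mathbf v})^{1/2}\le C\Gamma\theta^8\ell.$$

For our target, $|\partial_{y_1}f_t|\le C(1+|\mathbf x|_2)f_t$. So $H$ is $C\Gamma$-Lipschitz in $y_1$. Fix the other coordinates of $\mathbf y$. On each of the $1/\ell$ intervals $I$ on which $\omega$ is constant,
$$\sup_I|H|\le\frac1{\theta^4\ell}\int_I|H|\,{\rm d}y_1+C\Gamma\theta^4\ell.$$
Since $|\int_I\partial_{y_1}H|\le2\sup_I|H|$, summing over $I$ and integrating the other coordinates gives
$$\Big|\int\omega\,\partial_{y_1}H\,{\rm d}\mathbf y\Big|\le C\Gamma\theta^4\le C\theta^3.$$

The part of $\partial_{y_1}H$ in which the derivative falls on $f_t$ has $L^1$ norm at most $C\mathcal E(\hat{\mathbf v})^{1/2}=o(\theta^3)$, by Cauchy–Schwarz and (S.9). Therefore
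$$\Big|\iiint\chi_1\,\omega\,(\partial_{y_1}u)\,f_t\Big|\le C\theta^3.$$

By (S.8) and $|\partial_{y_1}\hat v_1|\le\gamma_2$, we have $\omega\,\partial_{y_1}u\le C\theta$ on the support of $\chi_1$. Thus $|\partial_{y_1}u|\le2C\theta-\omega\,\partial_{y_1}u$ there. Since $\iiint\chi_1f_t\le C\theta^2$ and $f_t\ge c$ on $Q$, we obtain
$$\int_Q\chi|\partial_{y_1}u|\le C\theta^3=C\theta|Q|.$$
As $|\partial_{y_1}u|\le2\gamma_2$, this gives $\|\partial_{y_1}(\chi u)\|_Q\le C\sqrt\theta\le\Gamma\kappa^{-3/2}$. The other conditions in the definition of $\mathcal H$ follow from (S.9) and (S.10). The claim is proved.

### C.5 Step 5

We now remove the zigzag on $Q$ and fit the noise instead. Define $\mathbf v'$ by replacing the first coordinate of $\hat{\mathbf v}$ with
$$(1-\chi)\hat v_1+\chi(g_0+\epsilon\psi).$$
Put $w=g_0+\epsilon\psi-v_{{\rm F},1}$, so that $|w|\le C\epsilon\sqrt r$. The first coordinate of $\mathbf v'-\mathbf v_{\rm F}$ is $(1-\chi)u+\chi w$, and its square is at most $u^2+\chi w^2$. By (S.1), Step 4 and the definition of $E$,
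$$\begin{aligned}
\widehat{\mathcal L}(\hat{\mathbf v})-\widehat{\mathcal L}(\mathbf v')&\ge2\epsilon\widehat{\mathbb E}(\xi_1\psi)+2\widehat{\mathbb E}\{\xi_1\chi(g_0-v_{{\rm F},1})\}-2\widehat{\mathbb E}(\xi_1\chi u)-\widehat{\mathbb E}(\chi w^2)\\
&\ge\{2\epsilon c_0-C\epsilon^2-o(1)\}\,r|Q|.
\end{aligned}$$
Here $c_0$ and $C$ do not depend on $\epsilon$. Choose $\epsilon$ so small that
$$\widehat{\mathcal L}(\hat{\mathbf v})-\widehat{\mathcal L}(\mathbf v')\ge\epsilon c_0r|Q|.\tag{S.11}$$

It remains to restore the constraints. The function $g_0$ does not depend on $\mathbf y$, and it is a velocity coordinate of the target with $s=0$. By (2), $g_0+\epsilon\psi$ satisfies all three Lipschitz constraints on $Q$.

Since $\chi$ does not depend on $\mathbf y$, the field $\mathbf v'$ satisfies the constraint in $\mathbf y$. By (S.10), it is bounded by $K$, and it exceeds $\gamma_1$ and $\gamma_3$ by at most
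$$\eta=C\theta^{-1}\sup_Q|w-u|=\widetilde{\mathcal O}(r^{1/(D+2)}).$$
Hence (2) gives $(1-\eta)\mathbf v'+\eta\bar{\mathbf v}_{\rm F}\in\mathcal V$. Definition 2, the convexity of $\widehat{\mathcal L}$ and (S.9) imply
$$(1-\eta)\{\widehat{\mathcal L}(\hat{\mathbf v})-\widehat{\mathcal L}(\mathbf v')\}\le\frac1n+\eta\{\widehat{\mathcal L}(\mathbf v_{\rm F})-\widehat{\mathcal L}(\hat{\mathbf v})\}\le o(r|Q|).$$
This contradicts (S.11). $\square$

## D Proof of Theorem 3

Terms with different indices $i$ are now independent. So the term $p_2(A)/m$ is absent from (S.2). The terms derived from it are absent from $V$, from the variance bound in Step 3, and from (S.12) and (S.14) below. The last three inequalities of (S.4) serve only to control terms involving $p_2$, and are no longer needed.

For the lower bound, use the targets with $d_c=0$, which belong to every $\mathcal P_{d_c}$. In the proof of Lemma 2, Case 2 does not arise, and the term $np_2(A)$ is absent from Case 3. All other steps are unchanged. $\square$

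## E Proof of Theorem 4

Use the target of Section C.1 with $d_c=d_x$ and $s=0$. Its velocity is $(1-t)^{-1}$-Lipschitz in $\mathbf y$. Here $\vartheta=\mu/(d_x+1)<1/(D+4)$, so Lemma 2 applies and $\varepsilon$ is polynomially smaller than $r$.

Let $\tilde{\mathbf v}$ be the network from Proposition P2 of Chang et al. (2024), so that $\mathcal E(\tilde{\mathbf v})\le C\varepsilon^2$. The function $\psi$ constructed in Section F.2 is a signed sum of at most $Cr^{-D}\le\varepsilon^{-D}$ terms. Each term is the positive part of a minimum of $2D$ affine functions with bounded coefficients. Hence $\tilde{\mathbf v}+\psi\mathbf e_1\in\mathrm{FNN}$, where $\mathbf e_1$ is the first unit vector.

Let $a^2=\widehat{\mathbb E}|\tilde{\mathbf v}-\mathbf v_{\rm F}|_2^2$, which has expectation at most $C\varepsilon^2$. By (S.1) and Lemma 2, with probability at least $p_0-o(1)$,
$$\widehat{\mathcal L}(\hat{\mathbf v})-\widehat{\mathcal L}(\mathbf v_{\rm F})\le(a+r)^2+Ca-2c_0r|Q|\le-c_0r|Q|.$$
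On this event, (S.1) gives $\widehat{\mathbb E}\{\boldsymbol\xi^{\rm T}(\hat{\mathbf v}-\mathbf v_{\rm F})\}\ge c_0r|Q|/2$.

Take a dyadic $h\asymp r|Q|/\log n$ and the partition $\mathcal A_h$ of Section F.1. Replace $\hat{\mathbf v}-\mathbf v_{\rm F}$ by its $\nu$-average on each cell. On $E_0$, Cauchy–Schwarz gives
$$\frac{c_0r|Q|}2\le C\Gamma h+\mathcal E(\hat{\mathbf v})^{1/2}\Big\{\sum_{A\in\mathcal A_h}\frac{|\mathbf S_A|_2^2}{\nu(A)}\Big\}^{1/2}.$$
Here $\Gamma h=o(r|Q|)$. By (S.12) with $k=0$ and (S.7), the sum has expectation $\widetilde{\mathcal O}(1)$. Therefore $\mathcal E(\hat{\mathbf v})\ge r^2\log^{-C}n$ with probability at least $p_0/2$. $\square$

## F Proofs of Lemmas

### F.1 Proof of Lemma 1

We use dyadic partitions, as in the study of empirical Wasserstein distances (Dudley, 1969; Weed and Bach, 2019). For dyadic $h<1$, let $\mathcal A_h$ be the partition of $\Omega$ induced by the grid of side $h$. We discard cells with $\nu(A)=0$, which are almost surely empty.

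For $1\le l\le1/h$, let $\mathcal A_{h,l}$ consist of the cells with times in $[(l-1)h,lh)$. Summing (S.2) and (S.3) over these cells gives
$$\mathbb E\sum_{A\in\mathcal A_{h,l}}\frac{|\mathbf S_A|_2^2+\{\hat\nu(A)-\nu(A)\}^2}{\nu(A)}\le\widetilde{\mathcal O}(h)\Big\{\frac1{nh^{d_y}}+\frac1{mh^{d_c+1}(lh)^k}+\frac1{nmh^D}\Big\}.\tag{S.12}$$
Choose dyadic $h_0\in[r,2r)$ and $h_1\in(\sqrt r/2,\sqrt r]$. For $h_0\le h\le h_1$, the first and third terms in braces are at most $r^2/h^2$ by (S.4).

Let $\Xi^2$ be the random sum in (S.12), taken over all of $\mathcal A_{h_1}$. Treating $k=0$ and $k\ge1$ separately, and using (S.4), we get
$$\mathbb E\,\Xi^2=\widetilde{\mathcal O}\big(r+m^{-1}h_1^{-d_c-1}+m^{-1}h_1^{-d_x}\big)=\widetilde{\mathcal O}(r).$$

Next put $B=\sum_hh\sum_{A\in\mathcal A_h}|\mathbf S_A|_2$, with $h$ running over dyadic numbers in $[h_0,h_1]$. Each $\mathcal A_{h,l}$ has $\nu$-mass at most $h/T$. We can bound its contribution either by the boundedness of $\boldsymbol\xi$ or by Cauchy–Schwarz and (S.12). With $\tau=lh$, this gives
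$$h\,\mathbb E\sum_{A\in\mathcal A_{h,l}}|\mathbf S_A|_2\le\widetilde{\mathcal O}(h)\big[r+\min\{h,(mh^{d_c-1}\tau^k)^{-1/2}\}\big].$$

We claim that the minimum is at most $r/\tau$. This is clear if $h\tau\le r$. Otherwise we need $mr^2h^{d_c-1}\tau^{k-2}\ge1$ on the region $h\tau\ge r$, $h\le\sqrt r$, $\tau\le1$. In logarithmic coordinates, this is a linear inequality on a triangle. At the vertices $(h,\tau)=(r,1)$, $(\sqrt r,1)$ and $(\sqrt r,\sqrt r)$, its left side equals
$$mr^{d_c+1},\qquad mr^{(d_c+3)/2},\qquad mr^{(d_x+1)/2},$$
respectively. All three are at least one by (S.4). Summing over $l$ and $h$ now gives $\mathbb EB=\widetilde{\mathcal O}(r)$.

Let $\mathbf u=\mathbf v-\mathbf v_{\rm F}$ with $\mathbf v\in\mathcal V$. On each cell of $\mathcal A_h$, let $\mathbf u_h$ equal the value of $\mathbf u$ at a fixed point of the cell. Then $|\mathbf u-\mathbf u_h|_2\le C\Gamma h$. Put $a^2=\int_\Omega|\mathbf u_{h_1}|_2^2\,{\rm d}\nu$. On $E_0$, telescoping from $h_0$ to $h_1$ and applying Cauchy–Schwarz at $h_1$ gives
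$$\widehat{\mathbb E}(\boldsymbol\xi^{\rm T}\mathbf u)\le C\Gamma(r+B)+a\Xi.$$
Similarly,
$$\widehat{\mathbb E}|\mathbf u|_2^2\ge\tfrac12\widehat{\mathbb E}|\mathbf u_{h_1}|_2^2-C\Gamma^2r\ge\tfrac12(a^2-\Gamma a\Xi)-C\Gamma^2r.$$
By (S.1),
$$\widehat{\mathcal L}(\mathbf v)-\widehat{\mathcal L}(\mathbf v_{\rm F})\ge a^2/4-C\Gamma^2(r+B+\Xi^2).$$

The complement of $\Omega$ contributes $\mathcal O(1/n)$ to $\mathcal E(\mathbf v)$, by the Gaussian tail and the linear growth of $\mathbf v_{\rm F}$. Hence $\mathcal E(\mathbf v)\le2a^2+C\Gamma^2r$. Off $E_0$, we use $\mathcal E(\mathbf v)\le C\Gamma^2$ and $\widehat{\mathcal L}(\mathbf v_{\rm F})\le C$. The lemma follows with $\Delta=C\Gamma^2\{r+B+\Xi^2+\mathbb I(E_0^{\rm c})\}$. $\square$

### F.2 Proof of Lemma 2

For a cube $A\subset Q$ of side $h$, (S.3) gives $p_1(A)\le Ch^{d_x+1}$ and $p_2(A)\le Ch^{d_y+k}$. By (S.2),
$$\operatorname{Var}(\widehat{\mathbb E}G)\le C|A|^2V(h)\quad\text{whenever }|G|\le\mathbb I(\mathbf Z\in A).\tag{S.13}$$

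Let $\epsilon_0$ be a small constant, and partition $Q'$ into cubes of dyadic side $h\in(\epsilon_0r/2,\epsilon_0r]$. Put
$$\phi_A=\operatorname{dist}(\cdot,\mathbb R^D\setminus A),\qquad\Psi_A=\widehat{\mathbb E}(\xi_1\phi_A),\qquad\psi=\sum_A\operatorname{sign}(\Psi_A)\phi_A.$$
Then $\psi$ is $1$-Lipschitz, $|\psi|\le r$, and $\widehat{\mathbb E}(\xi_1\psi)=\sum_A|\Psi_A|$.

Given a value of $\mathbf Z$ in $Q$, the law of $X_1$ has a density with respect to $\pi$ that is bounded below. So $\mathbb E(|\xi_1|\mid\mathbf Z)\ge c$ on $Q$, and $G=\xi_1\phi_A(\mathbf Z)$ satisfies $\mathbb E|G|\ge ch^{D+1}$. We claim that $\mathbb E|\Psi_A|\ge ch^{D+1}$ as well. Since $\vartheta<2/3$, one of the following cases holds.

*Case 1: $\vartheta=1/d_y$.* Let $G_1=\mathbb E(G|\mathbf X,\mathbf Y)$. On $\{\mathbf Z\in A\}$, the residual $\xi_1$ is within $Ch$ of a function of $X_1$. Hence $\mathbb E|G_1|\ge\mathbb E|G|-Ch^{D+2}$. Also $\mathbb P(G_1\ne0)\le h^{d_y}\le1/(2n)$. Apply Jensen's inequality given the observations, and restrict to the event that exactly one summand is nonzero. This gives
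$$\mathbb E|\Psi_A|\ge\mathbb E\Big|\frac1n\sum_iG_1(\mathbf X_i,\mathbf Y_i)\Big|\ge\frac12\mathbb E|G_1|.$$

*Case 2: $\vartheta=\mu/(d_c+1)$.* Here $d_c\ge2$, because $d_c=0$ requires $\mu\ge1$. Let $G_2=\mathbb E(G|t,\mathbf W)$. On $\{\mathbf Z\in A\}$, the pair $(t,\mathbf W)$ determines $X_1$, and hence $\xi_1$, to within $Ch$. So $\mathbb E|G_2|\ge\mathbb E|G|-Ch^{D+2}$.

The event $G_2\ne0$ confines $t$ to an interval of length $h$. Given $t$, it confines each of the first $d_c$ coordinates of $\mathbf W$ to at most two intervals of length $Ch$. Its probability is therefore at most $Ch^{d_c+1}\le1/(2m)$. We conclude as in Case 1, conditioning on the noise draws.

*Case 3: $\vartheta=(1+\mu)/D$.* Condition on one observation and one noise draw whose input falls in $A$. The expected number of other inputs in $A$ is at most
$$mp_1(A)+np_2(A)+nm\nu(A)\le C\epsilon_0\big(mr^{d_x+1}+nr^{d_y+k}+nmr^D\big).$$
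Here $nmr^D\le2$, so all three terms in parentheses are at most $2$ by (S.4). For small $\epsilon_0$, the input is alone in $A$ with conditional probability at least $1/2$. Thus $\mathbb E|\Psi_A|\ge\mathbb E|G|/2$.

Summing the claim over the cubes gives $\mathbb E\sum_A|\Psi_A|\ge cr|Q|$. By (S.7) and (S.13), each $\Psi_A$ has $L^2$ norm at most $Ch^{D+1}$. So the sum has $L^2$ norm at most $Cr|Q|$. The Paley–Zygmund inequality completes the proof. $\square$

### F.3 Proof of Lemma 3

For dyadic $h\le\sqrt r$, let $\Pi_h$ denote Lebesgue averaging over the cubes of side $h$ that partition $Q$. Let $\Pi'_h$ denote averaging over *long boxes*, which have side $\kappa h$ in $y_1$ and side $h$ in all other coordinates.

A long box $A$ still satisfies $p_1(A)\le Ch^{d_x+1}$. If $d_c\ge2$, it also satisfies $p_2(A)\le Ch^{d_y+k}$. Indeed, since $X_2=\sigma_T^2Y_1$, the constraint on $x_2$ confines $Y_1$ to an interval of length $Ch$ once $(t,\mathbf W)$ is given. If $d_c=0$, then $p_2(A)\le C\kappa h^{d_y+d_x}$. As $|A|=\kappa h^D$, in both cases (S.2) gives
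$$\mathbb E|\mathbf S_A|_2^2\le C|A|^2V'(h),\qquad V'(h)=\frac{V(h)}\kappa+\frac1{mh}.\tag{S.14}$$

If $F$ vanishes outside $Q$ and is constant on the cells of a partition of $Q$, then
$$|\widehat{\mathbb E}(\xi_1F)|\le|Q|\,\|F\|_Q\Big(\frac1{|Q|}\sum_A\frac{|\mathbf S_A|_2^2}{|A|}\Big)^{1/2}.$$
The last factor does not depend on $F$. By (S.13) and (S.14), its expectation is at most $C\sqrt{V(h)}$ for cubes and $C\sqrt{V'(h)}$ for long boxes.

For $U\in\mathcal H$, Poincaré's inequality in $y_1$ gives
$$\|\Pi_hU-\Pi_h'U\|_Q\le\kappa h\|\partial_{y_1}U\|_Q\le\Gamma h/\sqrt\kappa.$$
Together with $|U-\Pi_hU|\le C\Gamma h$, this implies $\|U-\Pi'_hU\|_Q\le C\Gamma h$.

Choose dyadic $h_0\asymp r\kappa^{-1/(D+2)}$ and $h_1\in(\sqrt r/2,\sqrt r]$, and write
$$U=(U-\Pi_{h_0}U)+(\Pi_{h_0}-\Pi'_{h_0})U+\sum_{h_0\le h<h_1}(\Pi'_h-\Pi'_{2h})U+\Pi'_{h_1}U.$$
We bound the first term by its supremum norm and the others as above. This yields
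$$\frac1{|Q|}\mathbb E\sup_{U\in\mathcal H}|\widehat{\mathbb E}(\xi_1U)|\le C\Gamma h_0+C\Gamma\sum_{h_0\le h<h_1}\Big\{h\sqrt{\frac{V(h)}\kappa}+\sqrt{\frac hm}\Big\}+Cr^{1/2-\delta/4}\sqrt{V(h_1)}.$$

By (S.7), for $h_0\le h\le h_1$,
$$h\sqrt{V(h)/\kappa}\le Cr(r/h_0)^{D/2}\kappa^{-1/2}\le Cr\kappa^{-1/(D+2)},\qquad\sqrt{h/m}\le\sqrt{rV(\sqrt r)}\le Cr^{1+\delta/2}.$$
The last term in the preceding bound is at most $Cr^{1+\delta/4}$. There are $\mathcal O(\log n)$ scales, and $\kappa^{-1/(D+2)}\asymp\log^{-2}n$. The total is therefore $\mathcal O(r/\sqrt{\log n})=o(r)$. $\square$
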